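# THE COMPLEXITY OF NONLINEAR PROGRAMMING UNDER THE QUADRATIC GROWTH CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonlinear programs in $n$ variables that satisfy the quadratic growth condition with constant $\sigma$ on a convex region, and whose data become convex there when $\rho\|x\|^2$ is added. The region and both constants are known. Neither a constraint qualification nor a Lagrange multiplier is assumed. Fix $\kappa=\rho/\sigma>1$, a sufficiently small relative accuracy, and a sufficiently large gradient bound. We prove that the worst-case number of function and gradient evaluations needed to locate the solution is $((\kappa+3)/4)^{n/2+o(n)}$. If growth is measured from a set of solutions, the number for randomized algorithms is $\kappa^{n/2+o(n)}$. For quadratic data with growth on all of $\mathsf R^n$, the value $\kappa=1$ is also the threshold for running time. Randomized polynomial time suffices when $\kappa\le 1+O(\log n/n)$. It suffices for no fixed $\kappa>1$, even from exponentially close starting points, unless the randomized exponential time hypothesis fails.

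## 1. Introduction.

Quadratic growth is the weakest of the usual second-order hypotheses in nonlinear programming, and it remains meaningful when the constraints are degenerate. For the problem

$$\min_x f(x)\quad\text{subject to } g(x)\le 0, \tag{1.1}$$

with $f:\mathsf R^n\to\mathsf R$ and $g:\mathsf R^n\to\mathsf R^m$, it requires of a feasible point $x^*$ that

$$\max\{f(x)-f(x^*),g_1(x),\dots,g_m(x)\}\ge\sigma\|x-x^*\|^2. \tag{1.2}$$

Anitescu [2] showed that, if (1.2) holds near $x^*$ and a Lagrange multiplier exists, then an $L_\infty$ relaxation of (1.1) can be solved at a linear rate by sequential quadratic programming (SQP). This is so even if the multiplier set is unbounded and other local minimizers accumulate at $x^*$.

Two matters are left open in [2]: the choice of the penalty parameter, and convergence from outside an unspecified neighborhood of $x^*$. The second is serious for the almost degenerate problems that motivate that work, because the neighborhood can be far smaller than the region on which (1.2) holds.

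We ask how much work is needed to find $x^*$ from anywhere in that region. The answer is governed by the ratio

$$\kappa=\rho/\sigma,$$

where $\rho$ is such that adding $\rho\|x\|^2$ makes $f$ and every $g_i$ convex on the region. Under the assumptions of Section 1.2, which include knowledge of $\sigma$ and $\rho$, we prove the following.

1. For fixed $\kappa>1$, small accuracy, and large gradient bound, the optimal number of evaluations is $\lambda_*^{\,n+o(n)}$ (Theorem 3.5), where
$$\lambda_*=\tfrac12\sqrt{\kappa+3}. \tag{1.3}$$
The algorithm attaining this rate is deterministic. We bound its evaluations, not its arithmetic work.

2. A randomized algorithm with convex subproblems and no penalty parameter converges linearly with high probability. It solves $\kappa^{n/2}$ subproblems per iteration, up to polynomial and logarithmic factors (Theorem 4.1). It also applies when growth is measured from a set of solutions, and for that class the base $\sqrt\kappa$ is optimal (Theorem 4.2).

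3. For quadratic data with growth on $\mathsf R^n$, that algorithm runs in polynomial time if $\kappa\le1+O(\log n/n)$. For every fixed $\kappa>1$, no polynomial-time algorithm can reduce the distance to $x^*$ by a factor of four, unless the randomized exponential time hypothesis fails (Theorem 5.2).

### 1.1. Previous Work and Framework.

Quadratic growth gives an error bound, and with it linear convergence of first-order methods, for convex problems [7]. The corresponding local statements hold under the Mangasarian-Fromovitz constraint qualification [1], under the existence of a multiplier after relaxation [2], and for unconstrained $C^2$ functions with nonisolated minimizers [16]. In these nonconvex results the neighborhood is not controlled by $\sigma$ and $\rho$.

The closest uniform result is that of Liao, Ding, and Zheng [12] on weakly convex functions. They obtain an error bound and linear convergence of the proximal point method when, in our notation, $\kappa<1$. Our subject is the range $\kappa\ge1$, where the region may contain other stationary points.

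Exponential lower bounds for global optimization, obtained by hiding a well, go back to Nemirovski and Yudin [15]. A recent one for a different class of functions is in [21]. Exponential estimates near a minimizer with quadratic growth appear in work on the cluster problem in branch and bound [8, 23], and [23] identifies the role of a ratio similar to $\kappa$. To our knowledge, the optimal base has not been determined before. The algorithm of Section 4 combines this covering idea with the convexified subproblems of [14].

Going below $\sqrt\kappa$ requires a different argument. We eliminate candidate solutions by evaluating at a kind of centerpoint, as in [3]. The point is constructed from two copies of Eldan's stochastic localization [10], driven by opposite Brownian motions. Our density estimate uses the information-theoretic view of that process [9].

Maximizing a norm over a polytope is known to be hard to approximate [5], but this does not give instances satisfying (1.2). Our reduction uses local distributions [20], isolation [22], and self-correction [4]. It also uses a Hadamard encoding of a clique, an idea of Lin [13].

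### 1.2. Assumptions.

Let $X\subset\mathsf R^n$ be closed and convex. Unless stated otherwise, we assume the following.

1. The functions $f,g_i$ are continuously differentiable, and $f+\rho\|x\|^2$ and $g_i+\rho\|x\|^2$ are convex on $X$.
2. There is a feasible $x^*\in X$ such that (1.2) holds for all $x\in X$.
3. A point $x^0\in X$ with $\|x^0-x^*\|\le R$ is given, and the gradients of $f$ and $g_i$ have norm at most $G$ on $X$.

For $C^2$ data and compact $X$, suitable $\rho$ and $G$ always exist.

An algorithm knows $X,x^0,R,\sigma,\rho,G$, but not $f(x^*)$. One *evaluation* returns the values and gradients of $f,g_1,\dots,g_m$ at a point of $X$. The task is to return a point within distance $\varepsilon$ of $x^*$.

Rescaling $x$ by $R$ and dividing the data by $\sigma R^2$ gives a *normalized* problem, with $\sigma=R=1$ and $\rho=\kappa$. This replaces $G$ by $G/(\sigma R)$ and $\varepsilon$ by $\varepsilon/R$.

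### 1.3. Notation.

We write $f^*=f(x^*)$ and

$$P(x)=\max\{0,g_1(x),\dots,g_m(x)\},\qquad F(x)=\max\{f(x)-f^*,P(x)\}.$$

Then (1.2) reads $F(x)\ge\sigma\|x-x^*\|^2$. The closed Euclidean ball is $B(x,r)$, and $t_+=\max\{t,0\}$.

For a probability measure $\nu$ on a finite subset of $B(0,1)$, we denote its mean by $a(\nu)$, its covariance matrix by $\Sigma(\nu)$, and the trace of $\Sigma(\nu)$ by $V(\nu)$.

Conditioning $\nu$ on a set of measure at least $1-\beta$ changes the mean of a function by at most $\beta$ times the diameter of its range. In particular,

$$a,\quad \mathsf E\|z\|^2,\quad V\qquad\text{change by at most}\qquad 2\beta,\quad\beta,\quad5\beta. \tag{1.4}$$

## 2. Candidate Sets for the Solution.

An evaluation at $x$ can rule out a candidate $z$ in two ways. If $F(x)$ is small, quadratic growth excludes candidates far from $x$. If $F(x)$ is large, the curvature bound excludes some candidates near $x$.

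To profit from either answer, we look for two groups of candidates that are far apart compared with the spread of one of them. The first lemma shows that any distribution contains two such groups, neither of them too small.

**LEMMA 2.1.** *Let $\lambda>1$ and $0<\zeta<1$. There is a constant $K=K(\lambda,\zeta)$ with the following property. For every $n$ and every probability measure $\pi$ on a finite subset of $B(0,1)\subset\mathsf R^n$, there are probability measures $\nu^\pm\le\lambda^n\exp(Kn^{3/4})\,\pi$ such that $V(\nu^+)\le V(\nu^-)$ and*

$$\|a(\nu^+)-a(\nu^-)\|^2\ge4(\lambda^2-1)V(\nu^+)-\zeta. \tag{2.1}$$

**Proof** One of the $n$ shells $(j-1)/n\le\|z\|^2\le j/n$ has measure at least $1/n$. We condition on it and absorb the factor $n$ into $K$. We may thus assume that $\|z\|^2$ varies by at most $1/n$ on the support of $\pi$.

Put $\beta=\zeta/(24\lambda^2)$ and $\tau=2n\ln\lambda$. Let $B_t$ be a standard Brownian motion in $\mathsf R^n$. Starting from $\nu_0^\pm=\pi$, solve

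$$d\nu_t^\pm(z)=\nu_t^\pm(z)\,h_t^\pm(z)^TdB_t,\qquad h_t^\pm(z)=\pm\frac{z-a_t^\pm}{\sqrt{V_t^\pm+\beta}}, \tag{2.2}$$

where $a_t^\pm,\Sigma_t^\pm,V_t^\pm$ refer to $\nu_t^\pm$.

This is a finite system whose coefficients are smooth on the simplex of probability measures. It preserves total mass, and each coordinate is a stochastic exponential with bounded integrand. Hence the solution exists for all $t$, remains a probability measure, and is a martingale. Multiplying (2.2) by $z$ and summing gives

$$da_t^\pm=\pm(V_t^\pm+\beta)^{-1/2}\,\Sigma_t^\pm\,dB_t.$$

We first estimate the separation of the means. Since $V=\mathsf E_\nu\|z\|^2-\|a\|^2$, the drift of either variance is

$$-\frac{\|\Sigma\|_F^2}{V+\beta}\le-\frac{V^2}{n(V+\beta)}\le-\frac{V-\beta}{n}. \tag{2.3}$$

Thus both processes $e^{t/n}(V_t^\pm-\beta)$ are supermartingales, and so is their minimum. With $W_t=\min\{V_t^+,V_t^-\}$, this gives

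$$\mathsf E(W_t-\beta)\ge e^{(\tau-t)/n}\,\mathsf E(W_\tau-\beta),\qquad t\le\tau. \tag{2.4}$$

Because the signs in (2.2) are opposite, the drift of $D_t=\|a_t^+-a_t^-\|^2$ is

$$\left\|\frac{\Sigma^+}{\sqrt{V^++\beta}}+\frac{\Sigma^-}{\sqrt{V^-+\beta}}\right\|_F^2\ge\frac1n\left(\frac{V^+}{\sqrt{V^++\beta}}+\frac{V^-}{\sqrt{V^-+\beta}}\right)^2\ge\frac4n(W-\beta).$$

Integrating and using (2.4) and $e^{\tau/n}=\lambda^2$, we find that

$$Y=D_\tau-4(\lambda^2-1)(W_\tau-\beta)$$

has nonnegative expectation. Since $Y\le4\lambda^2$, it follows that

$$\Pr(Y\ge-\beta)\ge\beta/(5\lambda^2). \tag{2.5}$$

We next estimate the densities, dropping the superscript. Let $Q$ be the law of the pair consisting of the Brownian path and a point $z$ drawn from $\nu_\tau$. By the martingale property, the conditional law of $z$ given the path up to time $t$ is $\nu_t$.

By Girsanov's theorem, $\tilde B_t=B_t-\int_0^th_s(z)\,ds$ is a Brownian motion under $Q$, conditionally on $z$. Moreover,

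$$I:=\ln\frac{\nu_\tau(z)}{\pi(z)}=\int_0^\tau h_t(z)^Td\tilde B_t+\frac12\int_0^\tau\|h_t(z)\|^2dt.$$

Since $\mathsf E_Q\|h_t(z)\|^2\le1$, the stochastic integral has expected absolute value at most $\sqrt\tau$. For the other term we use the identity

$$\|z-a\|^2-V=\left(\|z\|^2-\mathsf E_\nu\|z\|^2\right)-2a^T(z-a).$$

Together with $a^T\Sigma a\le\|\Sigma\|_F$, it yields

$$\mathsf E_Q\left(\|h_t(z)\|^2-1\right)_+\le\frac1\beta\left(\frac1n+2\,\mathsf E\|\Sigma_t\|_F^{1/2}\right).$$

The expression for the drift in (2.3), and $0\le V\le1$, imply $\mathsf E\int_0^\tau\|\Sigma_t\|_F^2dt\le2$. Hölder's inequality then gives $\mathsf E\int_0^\tau\|\Sigma_t\|_F^{1/2}dt\le2^{1/4}\tau^{3/4}$. Consequently,

$$\mathsf E_Q(I-\tau/2)_+\le\sqrt\tau+\frac{\tau/n+3\tau^{3/4}}{2\beta}\le K_1n^{3/4},$$

where $K_1$ depends only on $\lambda$ and $\zeta$.

Let $Z^\pm$ be the set on which $\nu_\tau^\pm>\lambda^n\exp(K_2n^{3/4})\,\pi$. Since $e^{\tau/2}=\lambda^n$, we have $\mathsf E\,\nu_\tau^\pm(Z^\pm)\le K_1/K_2$. Take $K_2>10\lambda^2K_1/\beta^2$. By Markov's inequality and (2.5), there is a path on which $Y\ge-\beta$ and $\nu_\tau^\pm(Z^\pm)\le\beta$ for both signs.

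On this path, condition $\nu_\tau^\pm$ on the complement of $Z^\pm$. The densities at most double. By (1.4), $D_\tau$ changes by at most $16\beta$ and $W_\tau$ by at most $5\beta$. The new measures therefore satisfy

$$D\ge4(\lambda^2-1)W-24\lambda^2\beta.$$

Exchanging their names if necessary gives (2.1). ◇

We now turn the two groups into one evaluation point. The mean $a(\nu^+)$ is almost the right choice. It must be moved slightly, because the gradient returned there may be very large.

**LEMMA 2.2.** *Let $\kappa\ge1$ and $\lambda>\lambda_*$. There are $\gamma\in(0,1)$ and $p_0>0$, depending only on $\kappa$ and $\lambda$, with the following property. For every finite nonempty set $Z$ in a ball of radius $\delta$ in $\mathsf R^n$, there is a point $x\in\operatorname{conv}Z$ such that, for every $\phi\in\mathsf R$ and $s\in\mathsf R^n$, at least $p_0\lambda^{-n}|Z|$ points $z\in Z$ violate one of the inequalities*

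$$\phi\ge(1-\gamma)\|z-x\|^2+\gamma\delta^2/8, \tag{2.6}$$

$$\phi+s^T(z-x)\le\kappa\|z-x\|^2. \tag{2.7}$$

**Proof** We may take the ball to be $B(0,1)$. Choose $\lambda_1\in(\lambda_*,\lambda)$, define $\gamma$ by

$$(1-\gamma)(4\lambda_1^2-3)=\kappa,$$

and put $\beta=\gamma/(200\kappa)$. Apply Lemma 2.1, with parameters $\lambda_1$ and $\beta$, to the uniform measure on $Z$. Write $a^\pm,V^\pm$ for the means and variances obtained.

Call $A\subset Z$ *large* if $\nu^\pm(A)\ge1-\beta/(n+2)$ for both signs. To each large $A$ associate the convex set

$$\left\{(x,\omega)\in\operatorname{conv}\{(z,\|z\|^2):z\in A\}\ :\ \|x-a^+\|\le2\beta,\ \ \left|\omega-\mathsf E_{\nu^+}\|z\|^2\right|\le\beta\right\}.$$

Any $n+2$ large sets have an intersection of $\nu^+$-measure at least $1-\beta$. By (1.4), the conditional mean of $(z,\|z\|^2)$ on this intersection belongs to all their associated sets. Helly's theorem in $\mathsf R^{n+1}$ gives a point $(x,\omega)$ common to all the associated sets. Since $Z$ is large, $x\in\operatorname{conv}Z$.

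Given $\phi$ and $s$, let $A$ consist of the points satisfying both (2.6) and (2.7), and suppose that $A$ is large. Some probability measure on $A$ has mean $x$ and second moment $\omega$. Averaging (2.7) with this measure removes $s$ and gives

$$\phi\le\kappa(\omega-\|x\|^2)\le\kappa V^++5\kappa\beta. \tag{2.8}$$

On the other hand, under $\nu^-$ conditioned on $A$, the mean of $\|z-x\|^2$ is at least

$$V^-+\|x-a^-\|^2-4\beta\ \ge\ V^++\|a^+-a^-\|^2-12\beta\ \ge\ (4\lambda_1^2-3)V^+-13\beta.$$

Averaging (2.6) therefore gives $\phi\ge\kappa V^+-13\beta+\gamma/8$. This contradicts (2.8), because $(5\kappa+13)\beta<\gamma/8$.

Hence $Z\setminus A$ has measure greater than $\beta/(n+2)$ under $\nu^+$ or $\nu^-$. By the density bound,

$$\frac{|Z\setminus A|}{|Z|}\ge\frac{\beta}{n+2}\,\lambda_1^{-n}\exp(-Kn^{3/4})\ge p_0\lambda^{-n}$$

for a suitable $p_0>0$ independent of $n$. ◇

## 3. The Number of Evaluations under the Quadratic Growth Condition.

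To apply Lemma 2.2 we must guess $f^*$. A Lagrange multiplier is not needed for this, but it reduces the number of guesses. The reason is the following explicit form of the exact penalty property in [2, Theorem 3.4].

**LEMMA 3.1.** *If $\mu$ is a Lagrange multiplier of (1.1) at $x^*$ and $c\ge\|\mu\|_1+\kappa(1+\|\mu\|_1)$, then*

$$f(x)+cP(x)\ge f^*\qquad\text{for all }x\in X. \tag{3.1}$$

**Proof** The Lagrangian $f+\mu^Tg$ has value $f^*$ and gradient zero at $x^*$. Assumption 1 gives

$$f(x)+\|\mu\|_1P(x)\ge f^*-\rho(1+\|\mu\|_1)\|x-x^*\|^2.$$

If $f(x)<f^*$, then (1.2) implies $\|x-x^*\|^2\le P(x)/\sigma$, and (3.1) follows. If $f(x)\ge f^*$, there is nothing to prove. ◇

**LEMMA 3.2.** *Let $\kappa\ge1$, $\lambda>\lambda_*$, and $0<\varepsilon\le1\le G$. A deterministic algorithm solves every normalized problem with at most*

$$C(\kappa,\lambda)\,M\,\lambda^n\log^2(2G/\varepsilon)$$

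*evaluations, where $M=1+G/\varepsilon$. If a number $c\ge0$ satisfying (3.1) is given, one may take $M=1+c$.*

**Proof** Take $\gamma,p_0$ from Lemma 2.2, and put $h=\gamma/48$. The algorithm maintains $y\in X$ and $\delta$ with $F(y)\le\delta^2$, so that $\|y-x^*\|\le\delta$. It starts with $y=x^0$ and $\delta=\sqrt G$, and it stops when $\delta\le\varepsilon$. We describe a stage that halves $\delta$.

From (3.1), or from the gradient bound and $\delta>\varepsilon$, we have

$$f(y)-\delta^2\le f^*\le f(y)+(M-1)\delta^2.$$

We can therefore list $O(M/h)$ numbers $v$, one of which satisfies

$$f^*+h\delta^2\le v\le f^*+2h\delta^2. \tag{3.2}$$

For each listed $v$, define $F_v(x)=\max\{f(x)-v,\ P(x)-h\delta^2\}$ and proceed as follows.

1. Let $Z$ be an $(h\delta^2/G)$-net of $X\cap B(y,\delta)$ with at most $(3G/(h\delta))^n$ points, all in that set.
2. Evaluate at the point $x$ given by Lemma 2.2. Let $\phi=F_v(x)$, and let $s$ be the gradient of a function attaining the maximum that defines $F_v(x)$.
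3. Delete from $Z$ the points that violate (2.6) or (2.7). If $Z$ is not empty, return to step 2.

This loop ends after at most $1+p_0^{-1}\lambda^n\,n\ln(3G/(h\delta))$ evaluations.

We claim that the run for the value (3.2) evaluates a point with $F(x)\le\delta^2/4$. For this value,

$$F-2h\delta^2\le F_v\le F-h\delta^2.$$

Let $z^*$ be a point of the initial net within distance $h\delta^2/G\le h\delta$ of $x^*$. Then $F(z^*)\le h\delta^2$, so $F_v(z^*)\le0$. Assumption 1 gives

$$\phi+s^T(z^*-x)-\kappa\|z^*-x\|^2\le F_v(z^*)\le0.$$

Thus $z^*$ never violates (2.7).

If $F(x)>\delta^2/4$, then $F(x)\ge(1-\gamma)\|x-x^*\|^2+\gamma\delta^2/4$. Since $x,x^*,z^*$ lie in $B(y,\delta)$, we also have $\|x-z^*\|^2\le\|x-x^*\|^2+4h\delta^2$. Therefore

$$\phi\ge(1-\gamma)\|x-z^*\|^2+\gamma\delta^2/4-6h\delta^2,$$

which is (2.6). But $z^*$ is eventually deleted, and so the claim holds.

Among all evaluated points with $P(x)\le\delta^2/4$, take as the new $y$ one with the smallest value of $f$. By the claim, $F(y)\le\delta^2/4$. There are at most $\log_2(2G/\varepsilon)$ stages, and the bound follows. ◇

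For the lower bound, and again in Section 4, we need a standard estimate for spherical caps.

**LEMMA 3.3.** *If $u$ is uniform on the unit sphere of $\mathsf R^d$, $d\ge2$, and $0<b<1$, then*

$$\frac{b^{d-1}}{2d}\le\Pr\left(u_1\ge\sqrt{1-b^2}\right)\le\frac{b^{d-1}}2.$$

**Proof** The density of $u_1$ is proportional to $(1-t^2)^{(d-3)/2}$. Substitute $1-t^2=b^2(1-s^2)$. The probability becomes $b^{d-1}\mathsf E[(s/t)1_{s>0}]$, where $s$ has the law of $u_1$. Now use $s^2\le s/t\le1$ for $s>0$, and $\mathsf Es^2=1/d$. ◇

**LEMMA 3.4.** *Let $1<\lambda<\lambda_*$, $n\ge2$, $G=2\kappa+12$, and $\varepsilon\le1/\lambda$. Suppose that a randomized algorithm solves, with probability at least $1/2$, every normalized unconstrained problem with $X=B(0,1)$ and $f\in C^\infty$. Then it uses at least $\lambda^{n-1}/2-1$ evaluations in the worst case, even if it receives derivatives of all orders.*

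**Proof** Choose $b$ with $1/\lambda_*<b<1/\lambda$. For a unit vector $u$, put

$$\psi_u(x)=2-b^2+2\|x\|^2-(\kappa+2)\left(b-\|x-u\|\right)_+^2.$$

Then $\psi_u(u)=4-(\kappa+3)b^2<0$, and $\psi_u$ is $G$-Lipschitz on $B(0,2)$. The function $\psi_u+\kappa\|x\|^2$ is convex, because

$$\|x\|^2-(b-\|x-u\|)_+^2=\sup\{2w^Tx-\|w\|^2:\|w-u\|\ge b\}.$$

Let $\tilde\psi_u$ be the convolution of $\psi_u$ with a smooth radial probability density supported in $B(0,h)$. Take $h>0$ so small that $b+h<1/\lambda$, $b^2+h<1/\lambda^2$, and $\tilde\psi_u(u)\le-h$.

Let $\chi$ be smooth and convex, with $\chi(t)=|t|$ for $|t|\ge h$. Define

$$H(r,t)=\tfrac12\left(r+t+\chi(r-t)\right),\qquad f_u(x)=H\left(\|x-u\|^2,\tilde\psi_u(x)\right).$$

The function $H$ is convex and nondecreasing in each argument, and it commutes with adding a constant to both arguments. It is at least $\max\{r,t\}$, with equality when $|r-t|\ge h$. Hence $f_u+\kappa\|x\|^2$ is convex, $f_u(u)=0$, $f_u(x)\ge\|x-u\|^2$, and $\|\nabla f_u\|\le G$ on $X$. The assumptions hold with $x^0=0$ and $x^*=u$.

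Outside $B(u,b+h)$, the function $\tilde\psi_u$ equals a quadratic $q$ that does not depend on $u$. This quadratic satisfies

$$q(x)-\|x-u\|^2\ge\|x+u\|^2-b^2.$$

Therefore $f_u=q$ outside the two balls $B(\pm u,1/\lambda)$.

Choose $u$ uniformly. If $x\in B(u,1/\lambda)$, then the cosine of the angle between $x$ and $u$ is at least $\sqrt{1-\lambda^{-2}}$. By Lemma 3.3, any fixed $x$ lies in one of the two balls with probability at most $\lambda^{1-n}$.

Run the algorithm on $q$. Unless one of its $N$ evaluation points, or its output, lies in these balls, it behaves identically on $f_u$ and fails. Thus $(N+1)\lambda^{1-n}\ge1/2$. ◇

The two balls in this proof correspond to the two ways of ruling out a candidate. Lemmas 3.2 and 3.4 together give our main result.

**THEOREM 3.5.** *Fix $\kappa>1$, $G\ge2\kappa+12$, and $0<\varepsilon\le2/\sqrt{\kappa+3}$. Let $N(n)$ be the smallest worst-case number of evaluations with which a deterministic algorithm solves all normalized problems in $n$ variables, with any number of constraints. Then*

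$$\lim_{n\to\infty}N(n)^{1/n}=\frac{\sqrt{\kappa+3}}2.$$

*The limit is unchanged if randomized algorithms with success probability $1/2$ are allowed. It is also unchanged if the class is restricted to unconstrained problems with $C^\infty$ data.*

**Proof** Let $\lambda$ decrease to $\lambda_*$ in Lemma 3.2 and increase to $\lambda_*$ in Lemma 3.4. ◇

## 4. Algorithms with Convex Subproblems.

We now give an algorithm that needs more evaluations but little other work. In this section Assumption 2 is weakened. There is a nonempty closed set $\mathcal S\subset X$ of feasible points, all with objective value $f^*$, such that

$$F(x)\ge\sigma\operatorname{dist}(x,\mathcal S)^2,\qquad x\in X. \tag{4.1}$$

The initial distance $R$ and the accuracy $\varepsilon$ are measured from $\mathcal S$.

Let $\kappa\ge1$, $\theta=n/(n+1)$, and $b=\theta^2/\sqrt\kappa$. Given $w$ and $\delta$, consider the convex program

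$$\begin{array}{ll}\min_{x\in X}&f(x)+\rho\|x-w\|^2\\ \text{subject to}&P(x)+\rho\|x-w\|^2\le\sigma\theta^2\delta^2.\end{array} \tag{4.2}$$

We solve it with tolerance $\xi=\sigma(\theta-\theta^2)\delta^2$, in the following sense. Any returned point lies in $X$ and violates the constraint by at most $\xi$. If (4.2) is feasible, a point must be returned, and its objective value exceeds the optimal one by at most $\xi$.

Start with $y=x^0$ and $\delta=R$, and repeat these steps.

1. Draw $N$ independent uniform unit vectors $u\in\mathsf R^{n+1}$. For each, set $w=y+\delta\sqrt{1-b^2}\,(u_1,\dots,u_n)$. A rounding error of norm at most $(\theta-\theta^2)\delta/\sqrt\kappa$ is allowed.
2. Solve (4.2) for each $w$.
3. Replace $y$ by a returned point with the smallest value of $f$, if there is one. Replace $\delta^2$ by $\theta\delta^2$.

**THEOREM 4.1.** *Suppose that Assumption 1 and (4.1) hold, with $\kappa\ge1$ and $\operatorname{dist}(x^0,\mathcal S)\le R$. For $0<\varepsilon<R$ and $0<\eta<1$, put*

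$$J=\lceil2(n+1)\ln(R/\varepsilon)\rceil,\qquad N=\lceil15(n+1)\kappa^{n/2}\ln(J/\eta)\rceil.$$

*With probability at least $1-\eta$, the iterate after $j$ repetitions is within distance $\theta^{j/2}R$ of $\mathcal S$ for every $j\le J$. In particular, the last iterate is within distance $\varepsilon$.*

**Proof** Suppose that $\|y-x^*\|\le\delta$ for some $x^*\in\mathcal S$. Extend $(x^*-y)/\delta$ by one coordinate to a unit vector $z\in\mathsf R^{n+1}$.

If $u^Tz\ge\sqrt{1-b^2}$, then $\|\sqrt{1-b^2}\,u-z\|\le b$, and hence $\|w-x^*\|\le\theta\delta/\sqrt\kappa$. By Lemma 3.3 and $\theta^n\ge1/e$, this event has probability at least $\kappa^{-n/2}/(15(n+1))$. It therefore occurs in at least one trial, except with probability at most $\eta/J$.

In such a trial $x^*$ is feasible for (4.2), so the returned point has $f(x)\le f^*+\sigma\theta\delta^2$. Every returned point has $P(x)\le\sigma\theta\delta^2$. Thus the new iterate satisfies $F(y)\le\sigma\theta\delta^2$, and (4.1) gives $\operatorname{dist}(y,\mathcal S)^2\le\theta\delta^2$. Induction and a union bound complete the proof. ◇

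The ellipsoid method solves (4.2), to the stated tolerance, with a number of evaluations polynomial in $n$ and $\log((GR+\sigma R^2)/\xi)$ [15]. For rational quadratic data and $X=\mathsf R^n$, it does so in polynomial time [11]. For such data the whole algorithm runs in time polynomial in the input length and $\log(R/\varepsilon)$ whenever $\kappa\le1+O(\log n/n)$.

If $\kappa<1$, no sampling is needed. Solve (4.2) exactly, with $w=y$ and right-hand side $\rho\delta^2$. The same argument shows that $\delta$ can then be replaced by $\sqrt\kappa\,\delta$.

**Example** The test problem in [2], due to Robinson [17], has $f(x)=x^2$ and $g_{1,2}(x)=\pm x^6\sin(1/x)$. On $X=[-1/3,1/3]$ we have $\sigma=1$ and

$$|g_i''(x)|\le30x^4+10|x|^3+x^2<1.$$

We may therefore take $\kappa=1/2$. The iteration just described, started with $\delta=1/3$, converges linearly to $0$ from every point of $X$. This includes the local minimizer $-1/\pi$, which corresponds to the point at which most solvers in [2] stopped.

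The next result shows that the algorithm has the best possible base under (4.1). The improvement from $\sqrt\kappa$ to $\lambda_*$ is therefore due to the uniqueness of the solution.

**THEOREM 4.2.** *Fix $\kappa>1$, $G\ge4\sqrt\kappa$, and $0<\varepsilon\le1/\sqrt\kappa$. Let $N'(n)$ be the smallest worst-case number of evaluations with which a randomized algorithm solves, with probability at least $1/2$, every normalized problem satisfying (4.1) in place of (1.2). Then $N'(n)^{1/n}\to\sqrt\kappa$.*

**Proof** The upper bound follows from Theorem 4.1 and the ellipsoid method.

For the lower bound, fix $1<\lambda<\sqrt\kappa$. Rogers [18] proved that $\mathsf R^n$ has a periodic covering by unit balls with density $\vartheta_n=O(n\log n)$. Let $\mathcal S$ be its set of centers, translated uniformly at random. Any fixed point is within distance $1/\lambda$ of $\mathcal S$ with probability at most $\vartheta_n\lambda^{-n}$.

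Take $X=\mathsf R^n$ and define

$$\psi(x)=\sup_w\left[\min\{1,\lambda^2\operatorname{dist}(w,\mathcal S)^2\}-\lambda^2\|x-w\|^2\right].$$

Then $\psi+\lambda^2\|x\|^2$ is convex and $\operatorname{dist}(x,\mathcal S)^2\le\psi(x)\le1$. Moreover, $\psi=0$ on $\mathcal S$, and $\psi=1$ where $\operatorname{dist}(x,\mathcal S)\ge1/\lambda$. The supremum is attained with $\|x-w\|\le1/\lambda$, so $\psi$ is $2\lambda$-Lipschitz.

For $K>\lambda^2$, the scaled Moreau envelope

$$f(x)=(1+1/K)\min_w\{\psi(w)+K\|x-w\|^2\}$$

is continuously differentiable and $4\lambda$-Lipschitz. It vanishes on $\mathc S$ and satisfies $f(x)\ge\operatorname{dist}(x,\mathcal S)^2$.

The expression being minimized becomes jointly convex in $(x,w)$ when $\lambda^2K\|x\|^2/(K-\lambda^2)$ is added. Hence $f+\kappa\|x\|^2$ is convex for large $K$. If $\operatorname{dist}(x,\mathcal S)>1/\lambda$, then $w=x$ is a local, and so a global, minimizer, and $f(x)=1+1/K$.

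Running the algorithm on this constant function, as in Lemma 3.4, gives $(N'(n)+1)\vartheta_n\lambda^{-n}\ge1/2$. Finally, let $\lambda$ increase to $\sqrt\kappa$. ◇

## 5. Almost Degenerate Problems with Quadratic Data.

The preceding lower bounds hide information from the algorithm. One might hope that they disappear near the solution when the third derivatives are bounded, since a quadratic model is then accurate. We show that, with constraints, the threshold $\kappa=1$ remains even when the data are explicit quadratics.

Consider a graph whose vertices are named by elements of $\mathsf F_2^h$, together with vertex sets $V_1,\dots,V_k$, where $k\ge2$. A *transversal clique* is a tuple in $V_1\times\dots\times V_k$ whose entries are pairwise adjacent. Let $A=\mathsf F_2^k$, with standard basis $e_1,\dots,e_k$, and fix $\ell\ge3$.

We define a polytope whose points $p$ consist of one probability distribution $p_T$ on $(\mathsf F_2^h)^\ell$ for each tuple $T\in A^\ell$. We regard $p_T$ as the law of random labels $L(\alpha)$ for the entries $\alpha$ of $T$, and impose two requirements.

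- Every labeling of positive probability is the restriction of a linear map $A\to\mathsf F_2^h$. If $e_i$ and $e_j$ occur in $T$, with $i\ne j$, their labels are adjacent vertices in $V_i$ and $V_j$, respectively.
- Any two tuples give the same law to the labels of their common points.

These are linear constraints with coefficients in $\{0,\pm1\}$. They make the probability of any event involving at most $\ell$ points of $A$ well defined.

Suppose that there is exactly one transversal clique. Let $L^*$ be the linear map sending $e_i$ to its $i$th entry, and let $p^*$ be the corresponding family of point masses. In what follows, expectations over points and tuples of $A$ are uniform.

**LEMMA 5.1.** *If the transversal clique is unique and $\ell>52$, then every point of the polytope satisfies*

$$1-\mathsf E_T\|p_T\|^2\ge\frac{\ell-52}{\ell+52}\,\mathsf E_T\|p_T-p_T^*\|^2. \tag{5.1}$$

**Proof** We first show that, after conditioning on an incorrect labeling, the other labels remain uncertain. Let $j\le\ell-3$, $T\in A^j$, and $\omega\ne L^*(T)$. If the event $E=\{L(T)=\omega\}$ has positive probability, then

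$$\mathsf E_\alpha\sum_v\Pr(L(\alpha)=v\mid E)^2\le5/6. \tag{5.2}$$

Suppose not, and let $\varphi(\alpha)$ be a most likely label of $\alpha$ given $E$. Then

$$\mathsf E_\alpha\Pr(L(\alpha)\ne\varphi(\alpha)\mid E)<1/6.$$

For every $\beta\in A$, there is consequently an $\alpha$ for which the error probabilities at $\alpha$ and $\alpha+\beta$ sum to less than $1/3$. Put $L'(\beta)=\varphi(\alpha)+\varphi(\alpha+\beta)$. Linearity of the local labelings gives

$$\Pr(L(\beta)\ne L'(\beta)\mid E)<1/3\qquad\text{for every }\beta\in A.$$

Thus $L$ and $L'$ agree at any three given points with positive conditional probability. Applied to $\beta,\beta',\beta+\beta'$, this shows that $L'$ is linear. Applied to $e_i,e_j$, it shows that $(L'(e_1),\dots,L'(e_k))$ is a transversal clique. Hence $L'=L^*$. Applied to each entry of $T$, it gives $\omega=L^*(T)$, a contradiction. This proves (5.2).

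Now define

$$q_j=\mathsf E_{T\in A^j}\sum_{\omega\ne L^*(T)}\Pr(L(T)=\omega)^2,\qquad y_T=\Pr(L(T)\ne L^*(T)),\qquad \bar y=\mathsf E_{T\in A^\ell}\,y_T,$$

with $q_0=0$. Split $q_{j+1}$ according to whether the first $j$ labels are all correct.

If they are not, the contribution is at most $c_jq_j$. Here $c_j=5/6$ for $j\le\ell-3$, by (5.2), and $c_j=1$ otherwise.

If they are, the contribution is at most the average probability that only the last of the $j+1$ labels is incorrect. The $j+1$ events in which only one specified label is incorrect are disjoint and have equal average probabilities. Therefore

$$q_{j+1}\le c_jq_j+\bar y/(j+1).$$

Since $\ell\le(d+1)(\ell-d)$ for $0\le d<\ell$, we obtain

$$q_\ell\le\sum_{d=0}^{\ell-1}\left(\frac56\right)^{d-2}\frac{\bar y}{\ell-d}\le\frac{36\,\bar y}{25\,\ell}\sum_{d\ge0}(d+1)\left(\frac56\right)^d\le\frac{52\,\bar y}{\ell}.$$

Finally,

$$1-\mathsf E\|p_T\|^2=\mathsf E(2y_T-y_T^2)-q_\ell\ge\bar y-q_\ell,\qquad \mathsf E\|p_T-p_T^*\|^2=\mathsf Ey_T^2+q_\ell\le\bar y+q_\ell.$$

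These inequalities give (5.1). ◇

The *randomized exponential time hypothesis* states that 3-SAT has no bounded-error algorithm with running time subexponential in the number of variables. By the reductions in [6], it excludes a bounded-error algorithm for $k$-clique with running time $C(k)N^{O(1)}$ on $N$-vertex graphs. We use only this consequence.

**THEOREM 5.2.** *Fix $\kappa>1$. Consider programs with rational data of the form*

$$\min_x\ -\|x\|^2\quad\text{subject to }Dx-d\le0,\quad2(\|x\|^2-\delta^2)\le0, \tag{5.3}$$

*where $D$ has entries in $\{0,\pm1\}$ and $\delta=2^{-n^2}$. Restrict attention to those having a solution $x^*$, with $\|x^*\|=\delta$, at which a Lagrange multiplier exists and (1.2) holds on $\mathsf R^n$ with $\sigma=1/\kappa$. Under the randomized exponential time hypothesis, no randomized polynomial-time algorithm returns, for every such program, a point within distance $\delta/4$ of $x^*$ with probability at least $1/2$.*

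**Note** Here $\rho=1$, and the origin is a starting point at distance $\delta$ from the solution.

**Proof** Fix an even $\ell$ such that

$$\sigma_1:=\frac{\ell-52}{\ell+52}\ge\frac1\kappa+\frac1\ell.$$

Suppose first that the transversal clique is unique. The polytope above has $n=2^{(k+h)\ell}$ variables and polynomially many constraints. Let $\Pi=\{x:Dx\le d\}$ be its image under $x=\delta\,2^{-k\ell/2}p$, and let $x^*$ be the image of $p^*$.

Then $\Pi\subset B(0,\delta)$, $\|x^*\|=\delta$, and Lemma 5.1 gives

$$\delta^2-\|x\|^2-\sigma_1\|x-x^*\|^2\ge0,\qquad x\in\Pi. \tag{5.4}$$

The point $x^*$ minimizes $f(x)=-\|x\|^2$ over a polytope, so it has a Lagrange multiplier.

We verify (1.2), writing $r=\|x-x^*\|$. If $\|x\|\ge3\delta$, then

$$2(\|x\|^2-\delta^2)\ge(\|x\|+\delta)^2\ge r^2.$$

On $B(0,3\delta)$, the left side of (5.4) is $14\delta$-Lipschitz. Hoffman's bound for a matrix with entries in $\{0,\pm1\}$ gives $\operatorname{dist}(x,\Pi)\le n^{3/2}n!\,P(x)$ [19, Theorem 10.5]. Hence, on this ball, either $P(x)\ge r^2$ or

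$$f(x)-f^*\ge\left(\sigma_1-14\,\delta\,n^{3/2}n!\right)r^2\ge(\sigma_1-1/\ell)\,r^2\ge r^2/\kappa.$$

A point within distance $\delta/4$ of $x^*$ reveals the clique. It corresponds to a vector $\tilde p$ with $\mathsf E_T\|\tilde p_T-p_T^*\|^2\le1/16$. Label each tuple $T$ by a largest entry of $\tilde p_T$. An incorrect labeling forces $\|\tilde p_T-p_T^*\|^2\ge1/2$, so at least $7/8$ of the tuples are labeled correctly.

For at least $3/4$ of the tuples, both $T$ and $T+(e_i,0,\dots,0)$ are correct. Their first labels then sum to $L^*(e_i)$, which a majority vote recovers.

It remains to arrange uniqueness. Take an $N$-vertex graph containing a $k$-clique, let $h=\lceil\log_2N\rceil$, and start with every $V_i$ equal to the whole vertex set. For $i=1,\dots,k$ in turn, choose $j$ uniformly in $\{1,\dots,h+1\}$ and retain each vertex of $V_i$ independently with probability $2^{-j}$.

Suppose that $t\ge1$ vertices occur as $i$th entries of the transversal cliques present before this step. For one value of $j$ we have $1/4<t2^{-j}\le1/2$. For that value, exactly one of these vertices is retained with probability at least $t2^{-j}(1-t2^{-j})\ge1/8$. Thus exactly one transversal clique survives all the steps with probability at least $(8(h+1))^{-k}$.

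Assume that the algorithm in the statement exists. Repeat the construction $O((8(h+1))^k)$ times, run the algorithm within its time bound, and check each decoded tuple. This decides $k$-clique with bounded error. Since $\ell$ is fixed and $(8(h+1))^k\le C(k)2^h$, the total time is $C'(k)N^{O(1)}$, contrary to the hypothesis. ◇

## 6. Conclusions.

When the growth and curvature constants are known on a convex region, their ratio $\kappa$ determines the exponential rate at which the worst-case number of evaluations grows with the dimension. For $\kappa>1$, the base is $\sqrt{\kappa+3}/2$ for a single solution and, for randomized algorithms, $\sqrt\kappa$ for a solution set. Degenerate constraints and the absence of multipliers do not change these bases. In our upper bound, a multiplier improves only the dependence on the accuracy.

The programs in Theorem 5.2 satisfy all the assumptions of [2], so SQP applied to their relaxations converges locally. Under the stated complexity hypothesis, however, no polynomial-time method has a convergence guarantee that is uniform in $\sigma$ and $\rho$ once $\rho>\sigma$.

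Two questions remain. We do not know whether the base $\sqrt{\kappa+3}/2$ can be attained in arithmetic work as well as in evaluations. We also do not know whether Theorem 5.2 holds under the weaker assumption $\mathrm{NP}\ne\mathrm{RP}$.

## REFERENCES

[1] M. Anitescu, *Degenerate nonlinear programming with a quadratic growth condition*, SIAM J. Optim., 10 (2000), pp. 1116–1135.

[2] M. Anitescu, *Nonlinear programs with unbounded Lagrange multiplier sets*, Preprint ANL/MCS-P793-0200, Argonne National Laboratory, 2000.

[3] A. Basu and T. Oertel, *Centerpoints: A link between optimization and convex geometry*, SIAM J. Optim., 27 (2017).

[4] M. Blum, M. Luby, and R. Rubinfeld, *Self-testing/correcting with applications to numerical problems*, J. Comput. System Sci., 47 (1993).

[5] A. Brieden, *Geometric optimization problems likely not contained in APX*, Discrete Comput. Geom., 28 (2002).

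[6] J. Chen, X. Huang, I. A. Kanj, and G. Xia, *Strong computational lower bounds via parameterized complexity*, J. Comput. System Sci., 72 (2006).

[7] D. Drusvyatskiy and A. S. Lewis, *Error bounds, quadratic growth, and linear convergence of proximal methods*, Math. Oper. Res., 43 (2018).

[8] K. Du and R. B. Kearfott, *The cluster problem in multivariate global optimization*, J. Global Optim., 5 (1994).

[9] A. El Alaoui and A. Montanari, *An information-theoretic view of stochastic localization*, IEEE Trans. Inform. Theory, 68 (2022).

[10] R. Eldan, *Thin shell implies spectral gap up to polylog via a stochastic localization scheme*, Geom. Funct. Anal., 23 (2013).

[11] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[12] F.-Y. Liao, L. Ding, and Y. Zheng, *Error bounds, PL condition, and quadratic growth for weakly convex functions, and linear convergences of proximal point methods*, Proc. Learning for Dynamics and Control, 2024.

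[13] B. Lin, *Constant approximating k-clique is W[1]-hard*, Proc. STOC, 2021.

[14] R. Ma, Q. Lin, and T. Yang, *Quadratically regularized subgradient methods for weakly convex optimization with weakly convex constraints*, Proc. ICML, 2020.

[15] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] Q. Rebjock and N. Boumal, *Fast convergence to non-isolated minima: Four equivalent conditions for $C^2$ functions*, Math. Program., published online 2024.

[17] S. M. Robinson, *Generalized equations and their solutions, Part II: Applications to nonlinear programming*, Math. Programming Study, 19 (1982), pp. 200–221.

[18] C. A. Rogers, *A note on coverings*, Mathematika, 4 (1957).

[19] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[20] H. D. Sherali and W. P. Adams, *A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems*, SIAM J. Discrete Math., 3 (1990).

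[21] H. Su, L. Zhang, and J. Zhao, *First-order optimization under uniform nondegeneracy: Geometry, computation, and information*, arXiv:2609.06946, 2026.

[22] L. G. Valiant and V. V. Vazirani, *NP is as easy as detecting unique solutions*, Theoret. Comput. Sci., 47 (1986).

[23] A. Wechsung, S. D. Schaber, and P. I. Barton, *The cluster problem revisited*, J. Global Optim., 58 (2014).
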